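\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Consensus Networks over Finite Fields with Tunable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasqualetti, Borra and Bullo proved that a constant row-stochastic matrix over a finite field brings $n$ agents to consensus exactly when its characteristic polynomial is $s^{n-1}(s-1)$. We extend this theorem to networks with $m$ tunable gains, each of which multiplies a matrix of rank one and may take any value of the field at any time. Over every finite field, we give a necessary and sufficient condition for some sequence of gains to yield consensus or, equivalently, for i.i.d.\ gains with full support to yield consensus almost surely. The condition can be tested in polynomial time, and for $m=0$ it is the original one. When it holds and the field has at least $256m^2n^3$ elements, a sequence of length at most $17(n-1)^2$ suffices, and the quadratic order is optimal. As applications, we characterize almost sure consensus under random asynchronous updates over $\F_2$, and we show that one tunable link suffices for exact average consensus on every connected undirected graph, provided that the field has more than $n^2$ elements and its characteristic does not divide $n$.
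\end{abstract}

\section{Introduction}
Agents with little memory and bandwidth can run a linear consensus protocol without rounding errors if they compute in a finite field. This model was introduced by Pasqualetti, Borra and Bullo \cite{PBB}. Their main result \cite[Theorem 4.3]{PBB} says that the iteration $x(t+1)=Ax(t)$, with $A$ row-stochastic, reaches consensus from every initial state if and only if
\begin{equation}\label{eq:pbb}
P_A(s)=s^{n-1}(s-1),
\end{equation}
where $P_A$ is the characteristic polynomial. Fewer than $n$ steps are then needed.

Condition \eqref{eq:pbb} imposes $n-1$ polynomial equations on the weights, and it applies only if the weights never change. In this paper we find its counterpart when some weights are fixed and the others vary freely in time, by design or at random. The answer is a factorization of $P_A$ together with a sign condition on the cycles of a small weighted graph.

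\medskip\noindent\textbf{Related work}\;
For constant weights, \eqref{eq:pbb} has been extended to synchronization \cite{MLX}, to agents with vector states \cite{ZLZ}, and to identical linear agents \cite{HLA}. Switching and delayed networks are treated in \cite{LCSL,LLD}, and i.i.d.\ switching in \cite{LCZS}. These models allow general lists of network matrices, whereas ours has an affine structure. To our knowledge, however, the exact tests available for almost sure convergence work on a state space whose size is exponential in $n$, and no explicit analogue of \eqref{eq:pbb} is known for the networks studied here.

Our problem is also one of deadbeat control by time-varying static output feedback. For real systems with one input and one output, such feedback is studied in \cite{MAW,AeW,ArW}. The closest result is due to Artstein and Weiss \cite{ArW}: every state of a controllable and observable system $(A,b,c)$ can be driven to zero if and only if $c\adj(A)b\neq0$. Our cycle condition takes this form for a minimal system with one gain. We treat any number of decentralized gains, and we include small fields, where gains cannot be chosen generically. Our factorization condition is modeled on decentralized control with time-varying \emph{dynamic} controllers, where the obstructions are the modes that no strongly connected group of stations can both control and observe \cite{AM,KO}. We use no controller memory, and the cycle condition is the additional obstruction that results.

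\medskip\noindent\textbf{Contributions}\;
This paper makes three contributions. They concern networks with $m$ gains, each of which multiplies a matrix of rank one and ranges over the whole field $\F_q$.

First, for every $q$ we characterize the networks that reach consensus under some sequence of gains, and we show that they are also the networks that do so almost surely under i.i.d.\ gains with full support (Theorem \ref{thm:main}). The test is polynomial in $n$ and $m$, although there are $q^n$ states and up to $q^m$ network matrices. For $m=0$ it is \eqref{eq:pbb}.

Second, for $q\ge256m^2n^3$ we prove that consensus, when possible, is possible within $17(n-1)^2$ steps. Over every finite field there are networks with one gain that need at least $(n-1)(n-2)$ steps (Theorem \ref{thm:time}).

Third, we address two directions proposed in \cite{PBB}, namely asynchronous protocols and design on a prescribed graph. We give a rank test for almost sure asynchronous consensus over $\F_2$. We also show that every connected undirected graph supports average consensus with a single tunable link if $q>n^2$ and $\gcd(n,q)=1$. With constant weights this fails already on a path with three vertices.

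\medskip\noindent\textbf{Paper organization}\;
Section \ref{sec:notation} fixes notation. Section \ref{sec:model} presents the model and two reductions. Section \ref{sec:analysis} contains the consensus conditions, Section \ref{sec:design} the bounds on time, and Section \ref{sec:applications} the applications. Section \ref{sec:conclusion} lists open questions. The short gain sequences are constructed in the Appendix.

\section{Notation and Preliminary Concepts}\label{sec:notation}
We write $\F=\F_q$ for the field with $q$ elements, $\one$ for the vector of ones, and $e_i$ for the $i$-th unit vector. A matrix $A$ is \emph{row-stochastic} if $A\one=\one$. The principal submatrix of $M$ on an index set $S$ is $M_S$. For a nonzero rational function or formal Laurent series $f(s)$, the integer $\ord f$ is the least exponent in its expansion at $s=0$. It is negative when $f$ has a pole there.

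A nonzero polynomial of degree $\delta$ in $N$ variables has at most $\delta q^{N-1}$ zeros in $\F^N$ \cite[Chapter 6]{LN}. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Such a polynomial is determined by its values on any product of two-element sets. We use repeatedly that $\det(M+zM')$ is affine in $z$ when $\rank M'\le1$, a standard tool for matrix spaces with generators of rank one \cite{Lo}.

A triple $(A,B,C)$ is a \emph{minimal realization} of $C(sI-A)^{-1}B$ if it is controllable and observable. Over any field, minimal realizations are unique up to similarity \cite{KFA}.

Cycles in a directed graph are simple, and loops count as cycles. The weight of a cycle is the sum of the weights of its arcs.

\section{Models of Consensus Networks with Tunable Links}\label{sec:model}
Let $n\ge2$ and $m\ge0$. Fix a row-stochastic matrix $A\in\F^{n\times n}$, column vectors $b_1,\dots,b_m$, and row vectors $c_1,\dots,c_m$ with $c_k\one=0$. We study the network
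\begin{equation}\label{eq:net}
x(t+1)=A(u(t))\,x(t),\qquad A(u)=A+\sum_{k=1}^m u_kb_kc_k,\qquad u(t)\in\F^m .
\end{equation}
The choice $b_k=e_i$, $c_k=(e_j-e_i)^\tr$ frees the weight that agent $i$ gives to agent $j$, with compensation in its self-weight. The choice $b_k=c_k^\tr=e_i-e_j$ frees the weight of an undirected link. Every $A(u)$ is row-stochastic, so a consensus state $\alpha\one$ is never left.

A \emph{consensus schedule of length $T$} is a sequence $u(0),\dots,u(T-1)$ for which $x(T)\in\F\one$ whatever $x(0)$ is. The gains are \emph{random} if the vectors $u(t)$ are i.i.d.\ and take every value in $\F^m$ with positive probability.

Let $B$ have columns $b_k$, let $C$ have rows $c_k$, and set
\[
G(s)=[g_{kl}(s)]=C(sI-A)^{-1}B .
\]
The \emph{coupling graph} has vertices $1,\dots,m$ and, whenever $g_{kl}\ne0$, an arc $l\to k$ of weight $\nu_{kl}=\ord g_{kl}$. A \emph{cluster} is a strongly connected component of this graph that contains a cycle. For a cluster $\Gamma$, let $\chi_\Gamma$ be the characteristic polynomial of the state matrix in a minimal realization of $G_\Gamma$. We record the expansion
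\begin{equation}\label{eq:delta}
\Delta(s,u):=\frac{P_{A(u)}(s)}{P_A(s)}=\det\bigl(I-\diag(u)G(s)\bigr)=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\det G_S(s)\prod_{k\in S}u_k .
\end{equation}

As in \cite{ZLZ}, we pass to the disagreement space $V=\F^n/\F\one$. The data $A,b_k,c_k$ induce data on $V$ with the same transfer matrix, and a consensus schedule is a product of matrices $A(u)$ that is zero on $V$. Fix a maximal chain $0=V_0\subset V_1\subset\dots\subset V_r=V$ of subspaces invariant under all $A(u)$. We call the quotients $V_j/V_{j-1}$ \emph{blocks}. Let $\Gamma_j$ be the set of $k$ for which $b_kc_k$ induces a nonzero map on the $j$-th block. The block is \emph{passive} if $\Gamma_j$ is empty, and \emph{active} otherwise.

\begin{lemma}[Blocks and clusters]\label{lem:blocks}
For the network \eqref{eq:net} the following hold.
\begin{enumerate}
\item A consensus schedule exists if and only if each block admits a zero product. Zero products of lengths $T_1,\dots,T_r$ on the blocks give a schedule of length $\sum_jT_j$.
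\item The nonempty sets $\Gamma_j$ are disjoint and are exactly the clusters. An active block is a minimal realization of $G_{\Gamma_j}$.
\item We have $P_A=(s-1)P_0\prod_\Gamma\chi_\Gamma$ for a polynomial $P_0$, and $P_0$ is a power of $s$ if and only if $A$ is zero on every passive block.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A product that is zero on $V$ is zero on each block. Conversely, a zero product on the $j$-th block maps $V_j$ into $V_{j-1}$, and we apply these products for $j=r,\dots,1$.

(ii) If $b_k$ or $c_k$ is zero on $V$, then $k$ lies on no cycle and in no $\Gamma_j$. For every other $k$, let $\alpha(k)$ be the least $j$ with $b_k\in V_j$, and $\omega(k)$ the least $j$ with $c_kV_j\ne0$. Invariance under $b_kc_k$ gives $\alpha(k)\le\omega(k)$. Hence $k\in\Gamma_j$ if and only if $\alpha(k)=\omega(k)=j$. An arc $l\to k$ means that $c_kA^ib_l\ne0$ for some $i$, so that $\omega(k)\le\alpha(l)$. Along a closed walk all these inequalities are equalities. Thus each cluster lies in one $\Gamma_j$.

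For $k\in\Gamma_j$, the vectors $b_k,c_k$ induce nonzero vectors on the $j$-th block, and the induced transfer matrix is $G_{\Gamma_j}$. Fix $l\in\Gamma_j$. In the block, let $W$ be spanned by the vectors $A^ib_k$, where $i\ge0$ and $k$ equals $l$ or is reachable from $l$ inside $\Gamma_j$. If $k'\in\Gamma_j$ and $c_{k'}W\ne0$, then $k'$ is reachable from $l$ by a walk of positive length, and $b_{k'}\in W$. So $W$ is invariant under all $A(u)$, and it is the whole block by maximality of the chain. Therefore the block is controllable, and every $k'\in\Gamma_j$ is reachable from $l$ by a walk of positive length. This shows that $\Gamma_j$ is a cluster. The unobservable subspace of the block is invariant and proper, so it is zero.

(iii) By (ii), the identity holds when $P_0$ is the product of the characteristic polynomials of $A$ on the passive blocks. On such a block $\Ker A$ is invariant, so $A$ is nilpotent there only if it is zero.
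\end{proof}

The second reduction lets us enlarge the field.

\begin{lemma}[Independence of the field]\label{lem:field}
If \eqref{eq:net} has a consensus schedule with gains in an extension of $\F$, then it has one with gains in $\F$.
\end{lemma}

\begin{proof}
We work on $V$. Let $W$ be a product of least rank $\rho$ among those with gains in $\F$, and suppose that $\rho>0$. Factor $W=PQ$, where $P$ has $\rho$ columns and $Q$ has $\rho$ rows. For any $T$, the polynomial
\[
f=\det\bigl(Q\,A(u(T-1))\cdots A(u(0))\,P\bigr)
\]
is multi-affine in the variables $u_k(t)$. It has no zero over $\F$, because $WMW=P(QMP)Q$ has rank $\rho$ for every product $M$ with gains in $\F$. If $f$ were not constant, we could write $f=f_0+zf_1$ for some variable $z$ and $f_1\ne0$, choose the other variables in $\{0,1\}$ so that $f_1$ does not vanish, and solve for $z$. Thus $f$ is a nonzero constant. Consequently no product of length $T$ is zero over any extension, a contradiction.
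\end{proof}

\section{Analysis of Consensus Networks with Tunable Links}\label{sec:analysis}
We now state the main result.

\begin{theorem}[Characteristic polynomial and cycles of a consensus network]\label{thm:main}
For the network \eqref{eq:net} over any finite field, the following are equivalent:
\begin{enumerate}
\item there is a consensus schedule;
\item with random gains, every initial state reaches consensus in finite time almost surely;
\item both of the following conditions hold:
\begin{itemize}
\item[\textup{(C1)}] $P_A(s)=s^{a}(s-1)\prod_\Gamma\chi_\Gamma(s)$ for some $a\ge0$, where $\Gamma$ runs over the clusters;
\item[\textup{(C2)}] every cluster contains a cycle of weight at most zero.
\end{itemize}
\end{enumerate}
\end{theorem}

For $m=0$ there are no clusters, so (C2) is void and (C1) is \eqref{eq:pbb}. In general, $G$ and the polynomials $\chi_\Gamma$ are computed by linear algebra. Condition (C2) asks for a negative cycle for the weights $(m+1)\nu_{kl}-1$, which the Bellman--Ford algorithm detects. Hence (iii) can be decided with a number of field and integer operations that is polynomial in $n$ and $m$.

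\begin{example}[The role of the cycle condition]
Consider five agents whose next states are
\[
x_1^+=x_3+u_1(x_4-x_5),\quad x_2^+=x_1,\quad x_3^+=x_2,\quad x_4^+=x_5+u_2(x_1-x_5),\quad x_5^+=x_5 .
\]
Here $g_{11}=g_{22}=0$, $g_{12}=1/s$ and $g_{21}=s^2/(s^3-1)$. There is one cluster, with $\chi_\Gamma=s(s^3-1)$, and (C1) holds. Moreover, every $A(u)$ is singular. Yet the only cycle has weight $1$, so there is no consensus schedule. If agent $4$ reads $x_2$ in place of $x_1$, then $g_{21}=s/(s^3-1)$, the cycle has weight $0$, and a schedule exists.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i) $\Leftrightarrow$ (ii).} A given finite sequence of gains almost surely occurs in a random sequence, so (i) implies (ii). Under (ii), every vector of $V$ is sent to zero by some product. Hence every nonzero product on $V$ can be extended to one of smaller rank, and (i) follows.

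\emph{(i) $\Rightarrow$ (iii).} The matrix $A$ must be nilpotent on each passive block, so (C1) follows from Lemma \ref{lem:blocks}. For (C2), we work on the active block of a cluster $\Gamma$ and keep only the gains in $\Gamma$. If $A$ is nilpotent on this block, then each $g_{kl}$ is a polynomial in $1/s$ without constant term, and all weights are negative.

Otherwise, choose $x(0)\ne0$ in an $A$-invariant subspace on which $A$ is invertible. Run the schedule from $x(0)$, so that $x(t)=0$ for large $t$. Extend the trajectory to all $t<0$ inside that subspace, with $u(t)=0$. Put $y(t)=Cx(t)$ and $v_k(t)=u_k(t)y_k(t)$. The sum $\hat x=\sum_{t\in\Z}x(t)s^{-t}$ and the analogous sums $\hat y,\hat v$ are formal Laurent series in $s$, and $(sI-A)\hat x=B\hat v$. Therefore $\hat v\ne0$ and $\hat y=G_\Gamma\hat v$. Since $v_k(t)\ne0$ implies $y_k(t)\ne0$, for each $k$ with $\hat v_k\ne0$ there is an arc $l\to k$ with $\hat v_l\ne0$ and
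\[
\ord\hat v_k\ \ge\ \ord\hat y_k\ \ge\ \nu_{kl}+\ord\hat v_l .
\]
Following these arcs backward produces a cycle. Adding the inequalities along it shows that its weight is at most zero.

\emph{(iii) $\Rightarrow$ (i).} Conditions (C1) and (C2) are unchanged by a field extension. Over a sufficiently large finite extension, Theorem \ref{thm:time}(i) below provides a consensus schedule; its proof does not use the present theorem. Lemma \ref{lem:field} then gives a schedule over $\F$.
\end{proof}

\begin{remark}[Range of the gains]\label{rem:range}
The assumption that each gain ranges over all of $\F$ cannot be dropped. Let $x_2^+=x_2$ and $x_1^+=x_1+(\sum_ka_ku_k)(x_2-x_1)$. With gains restricted to $\{0,1\}$, a consensus schedule exists exactly when some of the $a_k$ add up to $1$, which is a subset sum problem.
\end{remark}

The coupling graph also tells us when \emph{every} sequence of gains succeeds. For this question two values per gain are enough, so the result covers link failures over any finite field.

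\begin{theorem}[Consensus under arbitrary switching]\label{thm:sure}
Let $\mc U=\mc U_1\times\dots\times\mc U_m\subseteq\F^m$ with $|\mc U_k|\ge2$ for all $k$. The following are equivalent:
\begin{enumerate}
\item every infinite sequence of gains in $\mc U$ leads every initial state to consensus;
\item $P_{A(u)}(s)=s^{n-1}(s-1)$ for all $u\in\mc U$;
\item $P_A(s)=s^{n-1}(s-1)$, and the coupling graph has no cycle.
\end{enumerate}
In this case consensus is reached within $n-1$ steps.
\end{theorem}

\begin{proof}
Under (i), constant sequences show that each $A(u)$ with $u\in\mc U$ is nilpotent on $V$, which is (ii). Under (ii), the multi-affine function $u\mapsto P_{A(u)}$ is constant. So \eqref{eq:pbb} holds, and by \eqref{eq:delta} all nonempty principal minors of $G$ vanish. A cycle with the fewest arcs has no further arcs among its vertices, and would give a nonzero principal minor. This proves (iii). Under (iii), all blocks are passive, and Lemma \ref{lem:blocks} gives $A(u)V_j\subseteq V_{j-1}$ for all $u$ and $j$. Thus every product of $n-1$ factors is zero on $V$.
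\end{proof}

\section{Design of Consensus Schedules}\label{sec:design}
Constant weights that yield consensus do so in linear time. With tunable links over a large field, the worst case is quadratic.

\begin{theorem}[Length of a consensus schedule]\label{thm:time}
\leavevmode
\begin{enumerate}
\item If \textup{(C1)} and \textup{(C2)} hold and $q\ge256m^2n^3$, then \eqref{eq:net} has a consensus schedule of length at most $17(n-1)^2$.
\item For every $q$ and every $n\ge3$, some network with $m=1$ satisfies \textup{(C1)} and \textup{(C2)} and has no consensus schedule shorter than $(n-1)(n-2)$.
\end{enumerate}
\end{theorem}

The proof of (i) is given in the Appendix. For (ii) we use Wielandt's digraph \cite{Wi}, which is also a known source of slowly synchronizing automata \cite{AGV}.

\begin{example}[A ring with one tunable gain]\label{ex:ring}
For $n\ge3$, let $x_1^+=x_n+u(x_{n-1}-x_n)$ and $x_i^+=x_{i-1}$ for $i\ge2$. Then $P_A=s^n-1$ and $G=1/(1+s+\dots+s^{n-1})$, so (C1) and (C2) hold over every finite field. No constant gain yields consensus, because $P_{A(u)}=s^n-us+u-1$.
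\end{example}

\begin{proof}[Proof of Theorem \ref{thm:time}(ii)]
Take a consensus schedule of length $T$ in Example \ref{ex:ring}. Its product is $\one\pi$ for a row vector $\pi\ne0$. Each factor has rank at least $n-1$, so $T\ge n-1$. Choose $j$ with $\pi_j\ne0$. In the digraph with arcs $1\to2\to\dots\to n\to1$ and $n-1\to1$, there is then a walk of length $T$ from $j$ to every $i$. Its last $i-1$ arcs must be $1\to\dots\to i$. Delete them and prepend $1\to\dots\to j$. The result is a closed walk at vertex $1$ of length $T+j-i$.

Thus the $n$ consecutive integers $T+j-n,\dots,T+j-1$ are nonnegative integer combinations of $n-1$ and $n$. Hence so is every integer that is at least $T$. The number $n(n-1)-n-(n-1)=(n-1)(n-2)-1$ is not such a combination, and the bound follows.
\end{proof}

\section{Application to Asynchronous Updates and Average Consensus}\label{sec:applications}

\subsection{Asynchronous updates}
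Let $W$ be row-stochastic and $L=I-W$. Suppose that each agent moves toward its usual update with its own step size:
\begin{equation}\label{eq:async}
x_i(t+1)=(1-u_i(t))\,x_i(t)+u_i(t)\,(Wx(t))_i .
\end{equation}
Over $\F_2$ this is the asynchronous version of $x\mapsto Wx$, in which the agents with $u_i(t)=1$ update and the others keep their states.

\begin{theorem}[Random step sizes and asynchronous consensus]\label{thm:async}
Over any finite field, the iteration \eqref{eq:async} with random gains reaches consensus almost surely from every initial state if and only if
\[
\sum_S\rank L_S=n-1,
\]
where $S$ runs over the strongly connected components of the graph of $W$.
\end{theorem}

\begin{example}[Strongly connected networks]
If the graph of $W$ is strongly connected, the condition says only that all fixed points of $W$ are consensus states. Over $\F_3$, the matrix with rows $(2,1,1)$, $(1,2,1)$, $(1,2,1)$ fails \eqref{eq:pbb}; see \cite[Example 1]{PBB}. It has $\rank L=2$, so random step sizes bring it to consensus.
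\end{example}

\begin{proof}[Proof of Theorem \ref{thm:async}]
Take $A=B=I$ and $C=-L$, so that $G=-L/(s-1)$. All weights are zero, and (C2) holds. Each cluster $S$ has $\chi_S=(s-1)^{\rank L_S}$, and every other component is a single vertex with $L_S=0$. Since $P_A=(s-1)^n$, condition (C1) is the stated identity.
\end{proof}

\subsection{Average consensus with one tunable link}
Constant weights cannot average on every graph, even over large fields. By \cite[Theorem 6.1]{PBB}, average consensus requires \eqref{eq:pbb} and $\one^\tr A=\one^\tr$. On a path with three vertices, $A$ must then be symmetric, and for odd $q$ its two edge weights satisfy $w_1+w_2=1$ and $3w_1w_2=1$. This has no solution when $q\ge5$ is a prime congruent to $2$ modulo $3$, since $-3$ is then not a square. A single tunable link removes such obstructions.

\begin{theorem}[One tunable link suffices]\label{thm:average}
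Let $\{i,j\}$ be any edge of a connected undirected graph on $n$ vertices, and assume that $q>n^2$ and $\gcd(n,q)=1$. There is a symmetric row-stochastic matrix $A$, whose off-diagonal entries vanish outside the edges of the graph, such that \eqref{eq:net} with $m=1$ and $b_1=c_1^\tr=e_i-e_j$ has a consensus schedule. The consensus value is $n^{-1}\one^\tr x(0)$. If $q\ge256n^3$, then at most $17(n-1)^2$ steps are needed.
\end{theorem}

\begin{proof}
For a weighted tree $S$ with root $r$ and Laplacian $L$, let $Y_S(z)=1/[(zI-L)^{-1}]_{rr}$. This function has a pole at infinity. We claim that nonzero weights can be chosen so that $Y_S(0)=0$, $Y_S'(0)=|S|$, and $Y_S$ has $|S|$ poles. Poles are counted with multiplicity on the projective line over the algebraic closure.

A single vertex has $Y_S=z$. Join the roots of two such trees $S,S'$ by an edge of weight $w\ne0$, and keep the root of $S$. A Schur complement shows that the function of the new tree is
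\[
Y_S+\frac{wY_{S'}}{w-Y_{S'}} .
\]
Its value and derivative at $0$ are as claimed. The second term has $|S'|$ poles, located where $Y_{S'}=w$. Choose $w$ different from the values of $Y_{S'}$ at the poles of $Y_S$. The two terms then have no common pole, and the claim follows by induction.

Now delete $\{i,j\}$ from a spanning tree that contains it. This leaves trees $S,S'$ rooted at $i,j$. Weight them as above, and let $I-A$ be the Laplacian of their disjoint union. Then $G(s)=-f(1-s)$, where $f=1/Y_S+1/Y_{S'}$. Multiplying the weights of a tree by $\lambda\ne0$ replaces $Y(z)$ by $\lambda Y(z/\lambda)$, which preserves the claim. By rescaling $S'$, and avoiding at most $n^2/4$ values of $\lambda$, we make $0$ the only common zero of $Y_S$ and $Y_{S'}$.

Because $|S|+|S'|=n$ is nonzero in $\F$, at least one of $1/Y_S$ and $1/Y_{S'}$ has a simple pole at $0$. If both do, their residues add up to $n/(|S||S'|)\ne0$. In either case $f$ has exactly $n-1$ poles. So the realization of $G$ on $V$ is minimal, and (C1) holds. Finally, $f$ has fewer than $n$ zeros, so after a common rescaling of all weights it does not vanish at $1$. This gives (C2).

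Theorems \ref{thm:main} and \ref{thm:time} now apply. Each $A(u)$ is symmetric and row-stochastic, so $\one^\tr x(t)$ is conserved, which determines the consensus value.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have extended the characteristic polynomial test of \cite{PBB} to networks with freely varying gains of rank one. The resulting criterion holds over every finite field, and for $q\ge256m^2n^3$ the shortest consensus schedule has quadratic length in the worst case.

Three questions are left open. We do not know whether schedules of polynomial length exist over small fields, in particular over $\F_2$. Our time bound concerns designed gains, and we have not estimated the waiting time under random gains. Finally, almost sure consensus with gains confined to proper subsets of the field, which includes plain asynchronous updates for $q>2$, is not covered; see Remark \ref{rem:range}.

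\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}
\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}

Here we prove Theorem \ref{thm:time}(i). Throughout, $(A,B,C)$ denotes one active block, $d$ is its dimension, and its gains are numbered $1,\dots,m$. Thus $(A,B,C)$ is minimal, its coupling graph is strongly connected and has a cycle of weight at most zero, and $q\ge256m^2(d+1)^3$. We shall construct a zero product of length at most $17d^2$.

The product consists of rounds of at most $17d$ steps, each of which lowers a rank by one. We first choose a convenient base matrix, then select the gains used in a round, and finally show that the rounds can be chained.

\begin{lemma}[A minor of nonpositive order]\label{lem:minor}
There is a nonempty set $S$ with $\det G_S\ne0$ and $\ord\det G_S\le0$.
\end{lemma}

\begin{proof}
Among the cycles of weight at most zero, consider those with the fewest arcs. Let $\mc C$ be one of least weight $w$ among them, and let $S$ be its vertex set. The nonzero terms of $\det G_S$ correspond to covers of $S$ by disjoint cycles, and the order of a term is the weight of the cover. It suffices to show that every cover other than $\mc C$ has weight greater than $w$.

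A cover by several cycles has positive weight, and a cover by one cycle has weight at least $w$. Suppose that a cycle $\mc C'\ne\mc C$ on $S$ has weight $w$. An arc of $\mc C'$ outside $\mc C$, closed up along $\mc C$, gives a cycle with fewer than $|S|$ arcs. Remove it from the union of $\mc C$ and $\mc C'$, taken with multiplicities. The remainder has fewer than $2|S|$ arcs and equal in- and out-degrees. It therefore splits into cycles, at most one of which has $|S|$ arcs. All shorter cycles have positive weight, so $2w>w$ or $2w>0$. Both contradict $w\le0$.
\end{proof}

\begin{lemma}[Choice of the base matrix]\label{lem:base}
After renumbering the gains and replacing $A$ by a suitable $A(u^*)$, we have $\ord g_{11}<0$, and $g_{k1}\ne0\ne g_{1k}$ for all $k$.
\end{lemma}

\begin{proof}
Let $G^u=[g^u_{kl}]$ be the transfer matrix of $(A(u),B,C)$. By \eqref{eq:delta} and Lemma \ref{lem:minor}, the coefficient $\delta(u)$ of the lowest power of $s$ in $\Delta(s,u)$ is a nonconstant multi-affine polynomial. Renumber so that $\partial\delta/\partial u_1\ne0$. Differentiating $\det(sI-A(u))$ gives $g^u_{11}=-(\partial\Delta/\partial u_1)/\Delta$. Hence $\ord g_{11}^u=0$ at every $u$ where $\delta$ and $\partial\delta/\partial u_1$ are nonzero.

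With $U=\diag(u)$, we have $G^u=G+GUG+GUGUG+\cdots$ as a formal series in $u$. Take a shortest walk of positive length from $l$ to $k$. Its $i$-th interior vertex is at distance $i$ from $l$, so no other walk from $l$ to $k$ contributes the same monomial in $u$. Thus $g^u_{kl}$ is not identically zero. Some coefficient of $c_k\adj(sI-A(u))b_l$, as a polynomial in $s$, is then a nonzero polynomial in $u$ of degree less than $d$.

Multiply $\delta$, $\partial\delta/\partial u_1$, and one such coefficient for each pair with $k=1$ or $l=1$. The product has degree at most $2md<q$, so it is nonzero at some $u\in\F^m$. Let $\theta=1/g_{11}^u(0)$ and $u^*=u+\theta e_1$. Passing from $u$ to $u^*$ divides the first row and column of $G^u$ by $1-\theta g_{11}^u$, a nonzero function that vanishes at $s=0$.
\end{proof}

This replacement preserves the set of matrices $A(u)$, as well as controllability and observability, and we make it from now on. If $A$ is nilpotent, then $A^d=0$ and we are done, so assume that it is not. Let $E=\Image A^d$, let $A_1$ be the invertible restriction of $A$ to $E$, and let $\Pi$ be the projection onto $E$ along $\Ker A^d$. Since $g_{11}$ has a pole at $0$, we have $1\le\dim E\le d-1$. The expansion of the resolvent at $s=0$ is
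\begin{equation}\label{eq:res}
(sI-A)^{-1}=\sum_{i=1}^{d}s^{-i}A^{i-1}(I-\Pi)-\sum_{j\ge0}s^jA_1^{-j-1}\Pi .
\end{equation}
A \emph{slot} is a pair consisting of a gain index and a time in $\Z$. For slots $\sigma=(k,t)$ and $\tau=(l,t')$, define
\[
\beta_\tau=A_1^{-t'-1}\Pi b_l\in E,\qquad \gamma_\sigma=c_kA_1^t\in E^*,\qquad
H_{\sigma\tau}=\begin{cases}c_kA^{t-t'-1}b_l,&t>t',\\0,&t\le t'.\end{cases}
\]
Let $K_{\sigma\tau}$ be the coefficient of $s^{t'-t}$ in the expansion of $g_{kl}$ at $0$. By \eqref{eq:res},
\begin{equation}\label{eq:K}
K_{\sigma\tau}=H_{\sigma\tau}-\gamma_\sigma\beta_\tau .
\end{equation}
The \emph{slot graph} has an arc $\tau\to\sigma$ whenever $K_{\sigma\tau}\ne0$. By minimality, as $\sigma$ ranges over the slots of any $d$ consecutive times, the $\beta_\sigma$ span $E$ and the $\gamma_\sigma$ span $E^*$.

\begin{lemma}[Strongly connected sets of slots]\label{lem:slots}
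There are an integer $1\le h\le d$, a decomposition $E=\bigoplus_{i\in\Z/h\Z}E_i$ with $A_1^hE_i=E_i$, and sets $\Sigma_i$ of at least two slots with times in $[0,15d]$, such that for each $i$:
\begin{enumerate}
\item the slot graph restricted to $\Sigma_i$ is strongly connected;
\item the vectors $\beta_\sigma$, $\sigma\in\Sigma_i$, span $E_i$;
\item the functionals $\gamma_\sigma$, $\sigma\in\Sigma_i$, vanish on $E_j$ for $j\ne i$, and their restrictions to $E_i$ span $E_i^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the period.} Let $J_{kl}$ be the set of exponents that occur in the expansion of $g_{kl}$. Each $j\in J_{kl}$ gives the arcs $(l,t)\to(k,t-j)$. Put $\varphi(k)=\ord g_{k1}$ and $\psi(k)=\ord g_{1k}$. All entries of $G$ are quotients of polynomials of degree at most $d$, so their orders lie in $[-d,d]$. Let
\[
D=\{\varphi(1)\}\cup\{\varphi(k)+\psi(k):1\le k\le m\}\cup\{\varphi(l)+j+\psi(k):1\le k,l\le m,\ j\in J_{kl},\ j\le3d\}.
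\]
Then $D\subseteq[-5d,5d]$. For each $a\in D$ and each $t$, there is a walk from $(1,t)$ to $(1,t-a)$ with at most three arcs, all of whose times are within $d$ of $t$ or of $t-a$.

The set $D$ contains the negative number $\varphi(1)$. It also contains a positive number, because some $J_{kl}$ meets $(2d,3d]$. Indeed, otherwise \eqref{eq:res} and controllability give $CE=0$, which contradicts observability. Hence the sums of elements of $D$ form a group $h\Z$, where $1\le h\le|\varphi(1)|\le d$.

\emph{Step 2: classes.} By the definition of $D$, every $j\in J_{kl}$ with $j\le3d$ satisfies $j\equiv\varphi(k)-\varphi(l)\pmod h$. We show that this holds for all $j\in J_{kl}$. Write $g_{kl}=s^\nu f$, where $\nu=\ord g_{kl}\le d$ and $f=f_1/f_2$, with polynomials $f_1,f_2$ of degree at most $d$ and $f_2(0)=1$. Over the ring $\F[z]/(z^h-1)$ we have $f(zs)\equiv f(s)$ modulo $s^{2d+1}$. The polynomial $f_1(zs)f_2(s)-f_1(s)f_2(zs)$ has degree at most $2d$ in $s$, so it is zero. Thus $f(zs)=f(s)$, and all exponents of $f$ are multiples of $h$, as required.

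Define the \emph{class} of $(k,t)$ to be $t+\varphi(k)$ modulo $h$. We have just shown that arcs preserve classes. If $\sigma=(k,t)$ and $\tau=(l,t')$ have different classes, then $\gamma_\sigma\beta_\tau=0$. For $t\le t'$ this follows from \eqref{eq:K}. For $t>t'$, increase $t'$ by a large common multiple of $h$ and the multiplicative order of $A_1$, which changes neither $\beta_\tau$ nor the class.

Let $E_i$ be spanned by all $\beta_\tau$ of class $i$. Then $A_1^hE_i=E_i$ and $\sum_iE_i=E$. If $\sum_ix_i=0$ with $x_i\in E_i$, then every $\gamma_\sigma$ vanishes on every $x_i$, so all $x_i$ are zero. The sum is therefore direct. Call a slot \emph{central} if its time lies in $[7d,8d)$. The central $\beta_\sigma$ span $E$ and the central $\gamma_\sigma$ span $E^*$. Consequently (ii) and (iii) hold for any set of slots of class $i$ that includes the central ones of that class.

\emph{Step 3: connectivity.} Every central slot has an arc to, and an arc from, a slot $(1,t)$ with $t\in[6d,9d]$. Let $(1,t)$ and $(1,t')$ have the same class, with $t,t'\in[6d,9d]$. Write $t-t'$ as a sum of elements of $D$. Starting from $t$, subtract an unused positive summand whenever the current time exceeds $t'$, and an unused negative summand whenever it is below $t'$. A summand of the required sign remains available until $t'$ is reached, and the current time stays in $[d,14d]$. By Step 1, this gives a walk from $(1,t)$ to $(1,t')$ with all times in $[0,15d]$.

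Thus, in the slot graph restricted to these times, the central slots of class $i$ lie in one strongly connected component. This component also contains the slots $(1,t)$ of class $i$ with $t\in[6d,9d]$, of which there are at least three. We take it as $\Sigma_i$.
\end{proof}

Fix $i$, and put $\Sigma=\Sigma_i$, $N=|\Sigma|\le16dm$ and $e=\dim E_i$. From now on $H$ and $K$ are restricted to $\Sigma$, the map $\beta:\F^N\to E$ has columns $\beta_\sigma$, and $\gamma:E\to\F^N$ has rows $\gamma_\sigma$. Choose a multiple $R$ of $h$ with $16d<R\le17d$.

A \emph{round} consists of the times $0,\dots,R-1$, with $u_k(t)=0$ unless $(k,t)\in\Sigma$. Collect the gains on $\Sigma$ in a diagonal matrix $U$. For an initial state $x\in E$, the outputs $y_{(k,t)}=c_kx(t)$ on $\Sigma$ satisfy $y=\gamma x+HUy$. The matrix $HU$ is nilpotent, since it is strictly triangular when slots are ordered by time. As $R-t-1\ge d$ on $\Sigma$, the final state is $A_1^R(x+\beta Uy)$. So the round acts on $E$ as $A_1^RZ$, where
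\begin{equation}\label{eq:Z}
Z=I+\beta U(I-HU)^{-1}\gamma,\qquad \gamma Z=(I-KU)(I-HU)^{-1}\gamma .
\end{equation}
The second identity follows from \eqref{eq:K}. By Lemma \ref{lem:slots}, the round maps every $E_j$ into itself.

We parametrize rounds by a vector $v\in\F^N$. Let $M(v)=\diag(Kv)-K\diag(v)$, and let $w_\sigma(v)$ be the determinant obtained by deleting row and column $\sigma$ from $M(v)$. Call $v$ \emph{good} if all entries of $Kv$ and of $w(v)$ are nonzero. For good $v$, let $Z_v$ be the map in \eqref{eq:Z} with gains $U_{\sigma\sigma}=v_\sigma/(Kv)_\sigma$.

\begin{lemma}[Kernel and image of a round]\label{lem:round}
\leavevmode
\begin{enumerate}
\item At most $N^2q^{N-1}$ vectors are not good.
\item For good $v$, we have $\beta v\ne0$ and $\Ker Z_v=\F\beta v$. In particular, $Z_vE_i$ is a hyperplane of $E_i$.
\item Each hyperplane of $E_i$ equals $Z_vE_i$ for at most $(q-1)q^{N-e}$ good vectors $v$.
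\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $(Kv)_\sigma$ is a nonzero linear form, by strong connectivity. The rows of $M(v)$ sum to zero, so the directed matrix-tree theorem \cite{Ch} gives
\[
w_\rho(v)=\sum_p\ \prod_{\sigma\ne\rho}K_{\sigma,p(\sigma)}\,v_{p(\sigma)},
\]
where $p$ runs over the maps $\Sigma\setminus\{\rho\}\to\Sigma$ whose iterates lead every slot to $\rho$. Number the slots in order of nondecreasing distance from $\rho$, and let $p(\sigma)$ be the first $\tau\ne\sigma$ with $K_{\sigma\tau}\ne0$. Then $p(\sigma)$ precedes $\sigma$, so this map contributes a nonzero term. In every other nonzero term, the sum of the numbers of the slots $p(\sigma)$ is larger, so the monomial is different. Hence $w_\rho$ is a nonzero polynomial of degree $N-1$. The product of all entries of $Kv$ and $w(v)$ is therefore a nonzero polynomial of degree $N^2$.

(ii) Let $y=Kv$, so that $Uy=v$ and $M(v)=(I-KU)\diag(y)$. The matrix $M(v)$ has rank $N-1$ and kernel $\F\one$. Hence $\Ker(I-KU)=\F y$. For $x=-\beta v$, equation \eqref{eq:K} gives $(I-HU)y=\gamma x$. Thus $x\ne0$ and $Z_vx=x+\beta v=0$. Conversely, if $Z_vx'=0$, then by \eqref{eq:Z} the vector $y'=(I-HU)^{-1}\gamma x'$ lies in $\F y$, and $x'=-\beta Uy'\in\F\beta v$.

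(iii) Write $w=w(v)$. Since $\Ker M(v)=\F\one$, we have $\adj M(v)=\one w^\tr$, and so $w^\tr(I-KU)=0$. By \eqref{eq:Z}, $w^\tr\gamma Z_v=0$. Also $w^\tr\gamma\ne0$, since otherwise \eqref{eq:K} gives $w^\tr(I-HU)=0$. As $\gamma$ vanishes on the other summands of $E$, the functional $w^\tr\gamma$ is nonzero on $E_i$, and
\[
Z_vE_i=E_i\cap\Ker(w^\tr\gamma).
\]
The equations $w_\sigma=(w^\tr K)_\sigma U_{\sigma\sigma}$, with $w_\sigma\ne0$, show that the line $\F w$ determines $U$. It therefore determines the line $\F v=U\Ker(I-KU)$. So the good vectors with a given image hyperplane are no more numerous than the vectors $w\in\F^N$ for which $E_i\cap\Ker(w^\tr\gamma)$ is that hyperplane. By Lemma \ref{lem:slots}(iii), there are $(q-1)q^{N-e}$ such $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(i)]
We first show that $e$ rounds can annihilate $E_i$. Consider the following random procedure, started at $\mc X=E_i$. Given a subspace $\mc X\subseteq E_i$ of dimension $r\ge1$, draw $v$ uniformly among the vectors with $0\ne\beta v\in\mc X$. If $v$ is not good, the procedure fails. Otherwise replace $\mc X$ by $A_1^RZ_v\mc X$, which has dimension $r-1$ by Lemma \ref{lem:round}(ii).

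Suppose that $\mc X$ is uniformly distributed over the $r$-dimensional subspaces of $E_i$. Then $v$ is uniform on the $q^N-q^{N-e}$ vectors outside $\Ker\beta$. Given $v$, the subspace $\mc X$ is uniform among those that contain $\beta v$. By Lemma \ref{lem:round}(i), the step fails with probability at most $N^2/(q-1)$. Given a good $v$, the subspace $Z_v\mc X$ is uniform among the $(r-1)$-dimensional subspaces of $Z_vE_i$. By Lemma \ref{lem:round}(iii), the probability that $v$ is good and $Z_vE_i$ is a prescribed hyperplane is at most
\[
\frac{(q-1)q^{N-e}}{q^N-q^{N-e}}=\frac{q-1}{q^e-1},
\]
which is the reciprocal of the number of hyperplanes. A uniform $(r-1)$-dimensional subspace of a uniform hyperplane is uniform, and $A_1^R$ is an automorphism of $E_i$. Hence the probability that the step succeeds and returns a prescribed subspace is at most the uniform probability of that subspace.

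Both bounds remain valid if each $\mc X$ occurs with probability \emph{at most} its uniform probability. By induction they hold at each of the $e$ steps. The procedure therefore fails with probability at most
\[
\frac{eN^2}{q-1}\le\frac{256\,m^2d^3}{q-1}<1 ,
\]
and some sequence of $e$ rounds annihilates $E_i$.

Now apply $A^d$, which maps the block onto $E$, and then apply these sequences of rounds for each $i$ in turn. Every round maps each $E_j$ into itself, so the whole product is zero. Its length is at most $d+17d(d-1)\le17d^2$.

Finally, return to the original network. An active block of dimension $d_j$ admits a zero product of length at most $17d_j^2$. By (C1) and Lemma \ref{lem:blocks}(iii), a passive block needs one step. The dimensions of the blocks add up to $n-1$, so Lemma \ref{lem:blocks}(i) gives a consensus schedule of length at most $17(n-1)^2$.
\end{proof}

\end{document}
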